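# Identical Bayesians Need Not Herd

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals with identical preferences who learn sequentially from one another's actions are expected to end in a herd, provided that no two actions tie in any state. With at most four states, and signals that never rule out a state, we prove this for generic priors and payoffs.

With five states it is false. For each $\varepsilon>0$, we construct signal distributions and an open set of priors and payoffs for which, with probability above $1-\varepsilon$, each of two actions is forever taken by a positive fraction of individuals. The distributions are specially built, have unbounded likelihood ratios, and are linearly dependent. Linear dependence is unavoidable.

## 1. INTRODUCTION

Imagine a long line of people with the same tastes. Each sees a private signal and all earlier choices, and then picks once from a finite menu. Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992) found that such people eventually all do the same thing. Smith and Sørensen (2000) (hereafter SS) supplied the general reason for two states: public beliefs converge, while every dissent moves them sharply, so dissent must stop. In their theory, a lasting split among rational individuals of one type requires a second type with opposed tastes. They also assert that a single type herds with any finite number of states, unless some state has a tie for the best action.[^1]

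With many states, however, a dissent need not move beliefs much. It may carry news only about states that are already very unlikely. Such news can still decide the next person's choice, if the likely states cancel exactly in his payoff comparison. This raises two questions. (1) What must a failure of herding look like? (2) Can it be more than a coincidence among the prior and the payoffs?

Consider a venture that succeeds if customers are evenly split between two tastes (state $M$), and fails if they all share one taste (states $L$ and $R$). There is also some chance of a boom ($+$) or a bust ($-$). Each investor interviews a random customer, so his signal in state $M$ is an equal mixture of those in states $L$ and $R$. At one particular set of odds among $L$, $M$ and $R$, these three states cancel whatever the interview reveals. Call this a *deadlock*. Investors in a deadlock act only on their news about boom and bust. If neither is the truth, they may go on contradicting each other forever.

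Huang (2024) found perpetual disagreement of this kind in a model whose prior is deadlocked from the outset. One might expect any change in the prior or the payoffs to remove it, since a deadlock must solve exact equations. Our main finding is that *learning can itself solve these equations*. With suitable signals, six investments in a row carry a whole open set of priors and payoffs exactly into deadlock, and they occur with probability close to one (Theorem 3). Thereafter everyone relies on his own signal, and actions reveal nothing more about $L$, $M$ and $R$. This resembles the confounded learning of SS, but it has only one type.

The example is as small as possible. If no herd forms, the limit belief must retain states whose signal distributions are linearly dependent, and must discard at least two other states (Theorem 1). So with at most four states, herding is generic for every signal structure in our model (Theorem 2).

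Section 2 gives the framework, and Section 3 the five-state example. Section 4 shows what a failure of herding requires. Section 5 constructs the robust failure. The conclusion discusses the limits of the results and related work. Three longer proofs are in the appendices.

[^1]: See §6.1(b) of SS, in the version of October 1999.

## 2. THE FRAMEWORK

### 2.1 The Model

**States.** There are $S<\infty$ states, and a common prior $q_1$ with full support.

**Private Signals.** In state $s$, individuals $n=1,2,\ldots$ receive i.i.d. signals with distribution $\mu_s$. The $\mu_s$ are mutually absolutely continuous, and so have positive densities $f_s$ with respect to a common measure. Integrals and the $L^1$ norm $\|\cdot\|$ refer to this measure.

**Actions and Payoffs.** Each individual sees his signal and all earlier actions. He chooses from a finite menu to maximize the expectation of $u(a,s)$. If indifferent, he follows a fixed common priority order. Put $u^{ab}(s)=u(a,s)-u(b,s)$. Throughout, we assume *no payoff ties*: $u^{ab}(s)\neq0$ for all $s$ and all $a\neq b$.

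A *herd* arises if everyone from some date on takes the same action. As in SS, we hold the signal distributions fixed when we vary parameters. A property is *generic* if it holds for an open dense set of priors and payoffs, and *robust* if it holds for a nonempty open set.

### 2.2 Learning Dynamics

Let $\mathcal F_n$ be the history before individual $n$ acts, and $q_n$ the resulting public belief. Let $A_n^a$ be the set of signals at which he chooses $a$. He does so with chance $\psi_n(a)=\sum_s q_n(s)\mu_s(A_n^a)$, and then

$$q_{n+1}(s)=q_n(s)\,\mu_s(A_n^a)/\psi_n(a). \tag{1}$$

Every $q_n$ has full support. Probabilities are unconditional unless a state is named. The martingale theorems that we use are all in Williams (1991).

**Lemma 1** *(a) Almost surely, $q_n$ converges to a limit $q_\infty$, and*
$$\rho_n\equiv E\Big[\sum_{k\ge n}|q_{k+1}-q_k|^2\,\Big|\,\mathcal F_n\Big]\to0 .$$
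*(b) If individual $n$ takes $a$, then $\sum_s q_{n+1}(s)u^{ab}(s)\ge0$ for all $b$.*

*Proof:* The process $\langle q_n\rangle$ is a bounded martingale. So it converges, and $\langle\rho_n\rangle$ is a nonnegative supermartingale whose mean tends to zero. Part (b) is the overturning principle of SS: integrate $\sum_s q_n(s)u^{ab}(s)f_s\ge0$ over $A_n^a$. ◇

A state is *retained* if $q_\infty(s)>0$, and *discarded* otherwise. The true state is almost surely retained.

## 3. AN EXAMPLE WITH FIVE STATES

### 3.1 The Investment Problem

The states are $L,M,R,+,-$, with $f_M=(f_L+f_R)/2$. Individuals either invest or decline. The gain $u(s)$ from investing is positive in states $M$ and $+$, and negative in the others. Behavior depends only on the positive *weights*

$$w=(l,m,r,y,z)=\big(q(L)|u(L)|,\ \tfrac12q(M)u(M),\ q(R)|u(R)|,\ q(+)u(+),\ q(-)|u(-)|\big).$$

Their scale is irrelevant, and we rescale them freely.

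Describe a signal by its vector $f=(f_L,f_R,f_+,f_-)$. For any such vector, write $f_M=(f_L+f_R)/2$, and call $\phi=(f_L-f_R)/(f_L+f_R)$ its *skew*. Investing is strictly optimal exactly when

$$\langle w,f\rangle\equiv(m-l)f_L+(m-r)f_R+yf_+-zf_-=yf_+-zf_--f_M\,x(w,\phi) \tag{2}$$

is positive, where

$$x(w,\phi)=l(1+\phi)+r(1-\phi)-2m .$$

Let $P=(P_L,P_R,P_+,P_-)$ list the chances of investment. After an investment, the weights become

$$w\circ P=(lP_L,\ mP_M,\ rP_R,\ yP_+,\ zP_-).$$

So if $P$ has skew $e$, then $l/m$ is multiplied by $1+e$, and $r/m$ by $1-e$.

### 3.2 Deadlock

A *deadlock* is a weight vector with $l=m=r$. By (2), the individual then compares $\Lambda\equiv\log(f_+/f_-)$ with the threshold $\log(z/y)$.

**Lemma 2** *Suppose that $\Lambda$ has the same atomless distribution in states $L$ and $R$. Suppose also that for some $C>1$ and $\nu>0$, and all $t\ge0$,*

$$\begin{aligned}
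\mu_+(\Lambda\ge t),\ \mu_-(\Lambda\le-t)&\le Ce^{-\nu t},\\
\mu_-(\Lambda\ge t),\ \mu_+(\Lambda\le-t)&\ge C^{-1}e^{-(\nu+1)t},\\
\mu_M(\Lambda\ge t),\ \mu_M(\Lambda\le-t)&\ge C^{-1}(1+t)^{-1/2}.
\end{aligned}\tag{3}$$

*Then a deadlock lasts forever. Starting from one, in each of the states $L,M,R$, both actions almost surely have positive lower limiting frequency.*

The proof is in Appendix C. As in Huang (2024), the true state has fat enough tails to break every run of like actions.

The difficulty is to reach a deadlock. Each observed action with skew $e$ multiplies $lr/m^2$ by $1-e^2$. This ratio must therefore fall to exactly one, with no way to correct an overshoot, while $r/l$ also arrives at exactly one.

## 4. LONG RUN BEHAVIOR

### 4.1 What a Failure of Herding Requires

Fix a nonempty set $K$ of states and a nonempty set $T$ of actions. For $a,b\in T$, define

$$g_n^{ab}=\sum_{s\in K}q_n(s)u^{ab}(s)f_s,\qquad v_n^{ab}=\int g_n^{ab}=\sum_{s\in K}q_n(s)u^{ab}(s).$$

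These give the contribution of $K$ to the comparison of $a$ with $b$, signal by signal and on average. Put

$$G_n=\max_{a,b\in T}\|g_n^{ab}\|,\qquad V_n=\max_{a,b\in T}|v_n^{ab}|,\qquad D_n=\sum_{s\notin K}q_n(s).$$

**Lemma 3** *Let $\Omega$ be the event that $K$ is the set of retained states and $T$ is the set of actions taken infinitely often. There is a constant $C_0$ such that, almost surely on $\Omega$:*

*(a) $G_n\le C_0(V_n+D_n)$ for all large $n$.*

*(b) For every $\delta>0$, $V_n\le\delta D_n$ for all large $n$.*

Appendix A gives the proof. Part (a) holds because actions would otherwise keep revealing information about $K$. Part (b) says that the payoff gap on $K$ must vanish even faster than the discarded states do. If it did not, then by (a) the gap would be a martingale whose remaining fluctuations are small relative to its size. It could not then be nearly sure to reach zero.

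**Theorem 1** *Almost surely, if distinct actions $a$ and $b$ are both taken infinitely often, then:*

*(a) $\sum_s q_\infty(s)u^{ab}(s)\mu_s=0$. So the signal distributions of the retained states are linearly dependent.*

*(b) Some discarded state has $u^{ab}(s)>0$, and another has $u^{ab}(s)<0$.*

*Proof:* It suffices to argue on each event $\Omega$ with $a,b\in T$. There $D_n\to0$, so Lemma 3 gives $G_n\to0$. This is (a).

Suppose that no state is discarded. Then $D_n=0$, and so $V_n=G_n=0$ for large $n$. Actions $a$ and $b$ are then equally good at almost every signal. The one with lower priority is never taken again, a contradiction.

So $D_n>0$ for all $n$, and by Lemma 3(b),

$$\sum_s q_n(s)u^{ab}(s)=\sum_{s\notin K}q_n(s)u^{ab}(s)+o(D_n).$$

If $u^{ab}$ had one sign outside $K$, the left side would eventually have that strict sign. This contradicts Lemma 1(b). ◇

### 4.2 When Herds Must Arise

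**Theorem 2** *With no payoff ties, a herd almost surely arises in each of these cases:*

*(a) Every collection of at most $S-2$ of the $\mu_s$ is linearly independent. This always holds if $S\le3$, and it holds if $S=4$ and the $\mu_s$ are distinct.*

*(b) $S=4$, and $q_1(s)u^{ab}(s)+q_1(s')u^{ab}(s')\neq0$ whenever $a\ne b$, $s\neq s'$ and $\mu_s=\mu_{s'}$.*

*(c) There are finitely many signals, and the prior lies outside a Lebesgue null set determined by the signals and payoffs.*

*In particular, with at most four states, herding is generic for every signal structure.*

*Proof:* If no herd arises, Theorem 1 yields a linearly dependent retained set $K$ with at most $S-2$ states. This proves (a).

In case (b), we must have $K=\{s,s'\}$ with $\mu_s=\mu_{s'}$. The odds of $s$ against $s'$ never change, so Theorem 1(a) contradicts the hypothesis.

In case (c), equation (1) gives $q_n(s)\propto q_1(s)\prod_{k<n}\mu_s(A_k)$, where $A_k$ is the signal set of the $k$th action taken. For $s,s'\in K$, the ratio $\mu_s(A_k)/\mu_{s'}(A_k)$ tends to one and has finitely many possible values. So the odds within $K$ are constant from some date $n$ on. Theorem 1(a) then gives

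$$\sum_{s\in K}q_1(s)u^{ab}(s)\prod_{k<n}\mu_s(A_k)=0 .$$

This places $q_1$ on one of countably many hyperplanes through the origin. ◇

## 5. ROBUST CONVERGENCE TO DEADLOCK

**Theorem 3** *For every $\varepsilon>0$, there are five distinct, mutually absolutely continuous signal distributions for the investment problem, and a nonempty open set of priors and payoffs without ties, with the following property. For all parameters in this set, with probability above $1-\varepsilon$:*

*(a) The first six individuals invest, and everyone after them faces a deadlock. Each later individual takes both actions with positive chance, and these chances are the same in states $L$, $M$ and $R$.*

*(b) Both actions have positive lower limiting frequency, so that no herd arises.*

*(c) The retained states are exactly $L$, $M$ and $R$.*

*(d) No individual is indifferent, so that the tie-breaking rule plays no role.*

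We first fix one path that ends in deadlock. We then add small groups of signals that bring all nearby paths into deadlock too.

### 5.1 A Reference Path

Choose $p\in[0.99,1)$ and $\zeta\in(0,1)$ with $(1-\zeta)p^6>1-\varepsilon$. Then choose $\eta>0$ so small that

$$(1-\zeta)p^6(1-\eta)^6>1-\varepsilon,\qquad 3\eta<1-p,\qquad (1+\eta)^{-5}+(1-\eta)^{-5}-2<\zeta/2 . \tag{4}$$

Define

$$\Delta_1=p\,(1+\eta,\ 1-\eta,\ 1,\ \tfrac12),\qquad \bar w_j=\big((1+\eta)^{j-7},\ 1,\ (1-\eta)^{j-7},\ \zeta,\ 2^{1-j}\zeta\big).$$

Then $\bar w_{j+1}\propto\bar w_j\circ\Delta_1$, and $\bar w_7$ is a deadlock.

Call a nonzero vector $f\ge0$ *regular* if $f_L/(1+\eta)\le f_R/(1-\eta)$. For positive vectors, this says that the skew is at most $\eta$. We have

$$\langle\bar w_{j+1},f\rangle-\langle\bar w_j,f\rangle=2^{-j}\zeta f_-+\eta\big[(1-\eta)^{j-7}f_R-(1+\eta)^{j-7}f_L\big]. \tag{5}$$

For regular $f$, the bracket is at least $[(1-\eta)^{j-6}-(1+\eta)^{j-6}]f_R/(1-\eta)$. So $\langle\bar w_j,f\rangle$ strictly increases over $j=1,\ldots,6$, unless $f$ is a multiple of $(0,0,1,0)$.

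For $j=2,\ldots,6$, we can thus pick $d_j=(1,1,t_j,1)$ with $t_j>0$ and $\langle\bar w_{j-1},d_j\rangle<0<\langle\bar w_j,d_j\rangle$. Given $\gamma>0$, put $\Delta_j=\gamma d_j$ for these $j$, and

$$P_j=\Delta_1+\cdots+\Delta_j\quad(j\le6),\qquad \Delta_7=(1,1,1,1)-P_6-(2p\eta,4p\eta,0,0).$$

The skew of $P_j$ is $e_j=p\eta/(p+(j-1)\gamma)$. So $\eta=e_1>\cdots>e_6>0$. The *reference path* $w_j=(l_j,1,r_j,y_j,z_j)$ is given by

$$w_1=\Big(\prod_{j=1}^6(1+e_j)^{-1},\ 1,\ \prod_{j=1}^6(1-e_j)^{-1},\ \zeta,\ \zeta\Big),\qquad w_{j+1}\propto w_j\circ P_j .$$

Again $w_7$ is a deadlock. For $j\le6$, we have $r_j>l_j$ and $l_jr_j>1$, so that $x(w_j,0)>0$. Also, $x(w_j,e_j)=x(w_{j+1},0)$ is positive for $j\le5$ and zero for $j=6$.

Say that $f$ has *class $j$* if $\langle w_i,f\rangle<0$ for $i<j$ and $\langle w_i,f\rangle>0$ for $j\le i\le6$. Along the path, such a signal leads to investment from date $j$ on. A signal of class 7 leads to declining at all six dates. Each class is an open cone.

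**Lemma 4** *For small $\gamma>0$:*

*(a) Each $\Delta_j$, $j=1,\ldots,7$, is positive and has class $j$.*

*(b) If $j\le 6$, $f$ is regular and $\langle w_j,f\rangle=0$, then $\langle w_i,f\rangle<0$ for $i<j$ and $\langle w_i,f\rangle>0$ for $j<i\le6$.*

*Proof:* As $\gamma\to0$, $w_j\to\bar w_j$. So for (a), it suffices to check strict inequalities in the limit. The vectors $d_j$ were chosen to satisfy them. By (4), $\langle\bar w_1,\Delta_1\rangle>0$. The limit of $\Delta_7$ is

$$(1-p-3p\eta,\ 1-p-3p\eta,\ 1-p,\ 1-p/2).$$

This is positive, and its pairing with $\bar w_6$ is at most $\zeta[(1-p)-(1-p/2)/32]<0$. Monotonicity in (5) handles the other dates.

If (b) failed along a sequence $\gamma\to0$, we could normalize the offending vectors and take a limit $f$. This regular vector has $\langle\bar w_j,f\rangle=0$, and so is not a multiple of $(0,0,1,0)$. It would contradict strict monotonicity in (5). ◇

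Fix such a $\gamma$. By part (a), $\langle w_j,P_j\rangle>0$ for $j\le6$.

### 5.2 Resetting and Steering Beliefs

A *block* is a measure space of signals, each with a positive vector $f$. Its *mass* is the vector $\int f$. Let $B(w)$ be the mass of those signals in it with $\langle w,f\rangle>0$.

We want to prescribe the vector $\Pi_j(w)$ of investment chances for $w$ near $w_j$. Call a smooth map $\Pi_j$ *feasible* if for each small $\delta>0$ there is a block such that:

1. For all $w$ close enough to $w_j$, $\Pi_j(w)=P_j+B(w)-B(w_j)$, and the signals with $\langle w,f\rangle=0$ form a null set.
2. As $\delta\to0$, the mass vanishes, and the vectors uniformly approach a compact set of regular vectors $f$ with $\langle w_j,f\rangle=0$.
3. $\Lambda$ is atomless and bounded below, and $\{\Lambda\ge t\}$ has measure $O(e^{-\beta t})$ for some $\beta>0$.

The constant map $P_j$ is feasible, using the empty block. The next lemma, proved in Appendix B, lets us design the six dates separately.

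**Lemma 5** *Given feasible maps $\Pi_1,\ldots,\Pi_6$, there are distinct, mutually absolutely continuous signal distributions that satisfy the hypotheses of Lemma 2 and have the following property. For each $j\le6$ and all $w$ near $w_j$, the investment chances are $\Pi_j(w)$, and indifference has probability zero.*

We use two kinds of map. The first erases two dimensions of variation in the weights.

**Lemma 6 (Resetting)** *For $j\le5$, there is a feasible $\Pi_j$ with constant skew $e_j$ such that the proportions $(l+r-2m):y:z$ of $w\circ\Pi_j(w)$ do not depend on $w$.*

*Proof:* Write $e=e_j$ and $P=P_j$. Define the positive numbers

$$\alpha=\frac{x(w_j,e)P_M}{\langle w_j,P\rangle},\qquad \beta=\frac{z_jP_-}{\langle w_j,P\rangle}.$$

By (2), $\alpha+\beta+1=y_jP_+/\langle w_j,P\rangle$.

Take signals $(\sigma,\tau)\in(0,\infty)^2$, with vector $(\sigma(1+e),\sigma(1-e),1,\tau)$ and measure $\kappa\sigma^{\alpha-1}\tau^{\beta-1}d\sigma\,d\tau$. Those that invest at $w$ form the triangle $x(w,e)\sigma+z\tau<y$. Let $\Pi=\Pi_j(w)$ be the mass of this triangle. Its skew is $e$.

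Dirichlet's integral of $\sigma^{\alpha-1}\tau^{\beta-1}$ over $\sigma+\tau<1$ equals $\Gamma(\alpha)\Gamma(\beta)/\Gamma(\alpha+\beta+1)$. Rescaling the triangle therefore gives

$$x(w,e)\Pi_M\ :\ y\Pi_+\ :\ z\Pi_-\ =\ \alpha\ :\ (\alpha+\beta+1)\ :\ \beta . \tag{6}$$

The left side lists the values of $l+r-2m$, $y$ and $z$ after an investment, as required. Choose $\kappa$ so that $\Pi_+=P_+$ at $w_j$. Then (6) gives $\Pi_j(w_j)=P_j$.

For the block, keep only the strip $|x(w_j,e)\sigma+z_j\tau-y_j|<\delta$. For $w$ near $w_j$, the triangles of $w$ and $w_j$ differ only inside the strip, which gives property 1. The strip shrinks to a segment of regular vectors, since $e\le\eta$. This gives property 2. Property 3 holds because $\Lambda=-\log\tau$, and $\sigma$ and $\tau$ are bounded on the strip. ◇

The second kind of map makes the skew respond to the weights in a prescribed way.

**Lemma 7 (Steering)** *Let $h(t)$ be a smooth curve of positive vectors, with $h_M=1$, skew $\phi(t)<\eta$, and $(h_+/h_-)'(t^*)\neq0$. Let $e(t)$ be smooth, with $e(t^*)=e_j$. Suppose that $\langle w_j,h(t^*)\rangle=0$ and*

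$$\big(\phi(t^*)-e_j\big)\,e'(t^*)\,\langle w_j,h'(t^*)\rangle<0 . \tag{7}$$

*Then there is a feasible $\Pi_j$ whose skew at $w$ is $e(t(w))$, where $t(w)$ is the unique root near $t^*$ of $\langle w,h(t)\rangle=0$.*

*Proof:* The root exists and is smooth, by the implicit function theorem. Reversing $t$ leaves (7) intact, so assume $\langle w_j,h'(t^*)\rangle<0$. The signals that invest are then those with $t<t(w)$. Put

$$\pi(t)=(P_j)_M\exp\int_{t^*}^t\frac{e'}{\phi-e}.$$

By (7), $\pi'>0$ near $t^*$. Let the block consist of the signals $|t-t^*|<\delta$, with vector $h(t)$ and measure $\pi'(t)\,dt$. Properties 1–3 hold for

$$\Pi_j(w)=P_j+\int_{t^*}^{t(w)}h\,\pi' .$$

Its $M$ component is $\pi(t(w))$. Since $(\pi e)'=\pi'\phi$, half the difference of its $L$ and $R$ components is $\pi(t(w))\,e(t(w))$. So its skew is $e(t(w))$. ◇

### 5.3 Six Investments Produce a Deadlock

*Proof of Theorem 3:* Start from arbitrary weights near $w_1$, and follow six investments. We choose the maps $\Pi_j$ in turn. By continuity, the rescaled weights at date $j$ are near $w_j$.

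**Dates 1 and 2.** Reset at date 1, and let $\Pi_2=P_2$. Then at date 3,

$$y=k_+Y,\qquad z=k_-Y,\qquad\text{where}\quad Y=\frac l{1+e_2}+\frac r{1-e_2}-2m, \tag{8}$$

for constants $k_+,k_->0$ that do not depend on the initial weights.

**Date 3.** We steer $r/l$ to its reference value. Let $t^*=r_3/l_3$ and $k_0=2e_2^2/(1-e_2^2)$. Define

$$\phi(t)=-\frac{e_2}{1-e_2}-\frac{k_0}{t-1},\qquad h(t)=\Big(1+\phi(t),\ 1-\phi(t),\ \frac{1+k_-t}{k_+},\ t\Big).$$

Since $t^*-1>2e_3\ge e_2$ and $e_2<0.01$, we have $-1<\phi(t^*)<0$. So $h$ is positive near $t^*$. Also, $(h_+/h_-)'<0$. For weights that obey (8),

$$\begin{aligned}
\langle w,h(t)\rangle&=Y-x(w,\phi(t))\\
&=-l\Big(\phi(t)+\frac{e_2}{1+e_2}\Big)+r\Big(\phi(t)+\frac{e_2}{1-e_2}\Big)=\frac{k_0(tl-r)}{t-1}.
\end{aligned}$$

Hence $t(w)=r/l$, and $\langle w_3,h'(t^*)\rangle>0$.

Define $e(t)$ by $t(1-e)/(1+e)=r_4/l_4$. Then $e(t^*)=e_3$ and $e'>0$, so (7) holds. With $\Pi_3$ from Lemma 7, the weights at date 4 have exactly $r/l=r_4/l_4$.

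**Date 4.** Reset again. As the skew is constant, $r/l=r_5/l_5$ at date 5. After rescaling, the weights therefore lie on the single line

$$w(t)=(l_5,\ t,\ r_5,\ k'_+X(t),\ k'_-X(t)),\qquad X(t)=l_5+r_5-2t,$$

with constants $k'_\pm>0$ and with $t$ near 1.

**Dates 5 and 6.** A deadlock results if the last two skews, $e(t)$ and $\tilde e(t)$, solve

$$l_5(1+e)(1+\tilde e)=t=r_5(1-e)(1-\tilde e). \tag{9}$$

At $t=1$, the pair $(e_5,e_6)$ is a solution. The Jacobian determinant there is $2l_5r_5(e_5-e_6)\neq0$, so (9) has a smooth solution near $t=1$. Logarithmic differentiation gives

$$\frac{e'}{1+e}+\frac{\tilde e'}{1+\tilde e}=\frac1t=-\frac{e'}{1-e}-\frac{\tilde e'}{1-\tilde e}.$$

So neither $e'$ nor $\tilde e'$ vanishes.

We claim that these skews can be implemented along any smooth curve of weights $w(t)$, with $w(1)=w_j$ and $j\in\{5,6\}$, provided that

$$\frac d{dt}\,\frac{x(w(t),e_j)}{y(t)}\neq0\quad\text{at }t=1. \tag{10}$$

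For constants $\phi$ and $b>0$, take

$$h(t)=\Big(1+\phi,\ 1-\phi,\ \frac{x(w(t),\phi)+b\,z(t)}{y(t)},\ b\Big).$$

Then $\langle w(t),h(t)\rangle=0$ for all $t$, and $\langle w_j,h'(1)\rangle=y_jh_+'(1)$. By (10), we can fix $b$ so small that $h'_+(1)\neq0$ when $\phi=e_j$. For all $\phi$ close enough to $e_j$, this derivative keeps its sign, $\phi<\eta$, and $h(1)$ is positive, since $x(w_j,e_j)\ge0$. Choose $\phi$ on the side of $e_j$ that makes (7) true. Lemma 7 now proves the claim.

It remains to check (10). At date 5,

$$\frac{x(w(t),e_5)}{y(t)}=\frac1{k'_+}\Big(1-\frac{e_5(r_5-l_5)}{X(t)}\Big),$$

which has a nonzero derivative. Fix the resulting $\Pi_5$.

The weights at date 6 lie on the smooth curve $\tilde w(t)\propto w(t)\circ\Pi_5(w(t))$, scaled so that $m=1$. By (9), $x(\tilde w(t),\tilde e(t))=0$ for all $t$. So $x(\tilde w(t),e_6)$ vanishes at $t=1$, with derivative $\tilde e'(1)(r_6-l_6)\neq0$. This gives (10), and hence $\Pi_6$.

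**The open set.** Take the signal distributions of Lemma 5. By (9), six investments lead to a deadlock from all weights in a neighborhood of $w_1$.

The weights $w_1$ arise from the gains $u=(-1,1,-1,1,-1)$ and a prior proportional to $(l_1,2,r_1,\zeta,\zeta)$. This prior gives $\{L,M,R\}$ probability above $1-\zeta$. In each of these states, six investments have chance at least $p^6(1-\eta)^6$. By (4) and continuity, for all nearby priors and payoffs, the state is in $\{L,M,R\}$ and the first six individuals invest with probability above $1-\varepsilon$.

On this event, Lemmas 2 and 5 almost surely give (a), (b) and (d). The true state is retained and the odds among $L,M,R$ are frozen, so all three are retained. Theorem 1(b) then gives (c). ◇

## 6. CONCLUSION AND EXTENSIONS

### 6.1 Scope of the Example

(a) *Other Priors.* Only the weights matter. So for any full-support prior, including the flat one, an open set of payoffs yields the conclusions of Theorem 3 with chance above $1-\varepsilon$ conditional on each of $L$, $M$ and $R$.

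(b) *More States.* Splitting state $+$ into copies with the same signal distribution leaves the dynamics unchanged, since the weights of the copies add. With Theorem 2, this shows that *herding can fail robustly, for some signal structure, if and only if $S\ge5$.*

(c) *Limits.* Our open set is small, and our signal distributions depend on $\varepsilon$. Robustness concerns priors and payoffs only. By Theorem 2, no example without payoff ties survives a perturbation that makes the $\mu_s$ linearly independent, and no robust example has finitely many signals. We have not determined whether bounded likelihood ratios permit an example.

### 6.2 Links to the Literature

That Bayesians can disagree forever only when they are indifferent in the limit is a familiar theme. See Gale and Kariv (2003), Rosenberg, Solan, and Vieille (2009), and Mossel, Mueller-Frank, Sly, and Tamuz (2020). Theorem 3 shows that, in the sequential model, one cannot dismiss this exception by perturbing priors and payoffs.

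The closest work is Huang (2024), from which we take the idea of Lemma 2. Her model has four states. In two of them signals are the same pure noise, and a uniform prior makes these two cancel. Theorem 2(b) shows that such a cancellation in the prior is the only way for herding to fail with four states. In her model, any departure from it restores almost sure herding.

Arieli and Mueller-Frank (2021), Kartik, Lee, Liu, and Rappoport (2024), and Chen (2026) study whether actions are eventually correct with many states. They work with beliefs at which a private signal has no value. The known fact that the limit belief is of this kind also yields Theorem 1(a), so the new part of that theorem is (b). Chen shows that correct learning can depend on the prior. There, "herding" means a failure to learn, and does not require that actions settle down.

Finally, Lemma 6 is a higher-dimensional use of the memorylessness of exponential tails. With two states, such tails are the borderline case of the log-concavity condition that Smith, Sørensen, and Tian (2021) use to make posteriors increase in priors.

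# APPENDICES

## A. THE RETAINED STATES MUST CANCEL: PROOF OF LEMMA 3

Here $C$ denotes constants that depend only on the model and on $K$. Choose $K_0\subseteq K$ so that $\{f_s:s\in K_0\}$ is a basis for the span of $\{f_s:s\in K\}$. All norms on this span are equivalent. So each $g$ in it can be written as

$$g=\sum_{s\in K_0}\alpha_sf_s,\qquad \sum_s|\alpha_s|\le C\|g\|. \tag{11}$$

**Part (a).** By (1),

$$q_n(s)\sum_c|\mu_s(A_n^c)-\psi_n(c)|=E\big[\,|q_{n+1}(s)-q_n(s)|\ \big|\ \mathcal F_n\big]\le\sqrt{\rho_n}.$$

Hence $\iota_n\equiv\max_{s\in K,\,c}|\mu_s(A_n^c)-\psi_n(c)|\to0$ on $\Omega$. By (11),

$$\Big|\int_{A_n^c}g-\psi_n(c)\int g\Big|\le C\iota_n\|g\|,\qquad \int_{A_n^c}|g|\le C(\psi_n(c)+\iota_n)\|g\|. \tag{12}$$

Let $a,b\in T$. If $c\notin T$, then $\psi_n(c)\to0$ on $\Omega$, by Lévy's conditional Borel–Cantelli lemma. So $\int_{A_n^c}|g_n^{ab}|\le o(1)G_n$.

If $c\in T$, then optimality of $c$ implies that on $A_n^c$,

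$$g_n^{ca}\ge-\sum_{s\notin K}q_n(s)|u^{ca}(s)|f_s .$$

The negative part of $g_n^{ca}$ thus has integral at most $CD_n$ over $A_n^c$. With (12),

$$\int_{A_n^c}|g_n^{ca}|\le V_n+C\iota_nG_n+2CD_n .$$

Since $g_n^{ab}=g_n^{cb}-g_n^{ca}$, twice this bound applies to $g_n^{ab}$. Summing over all $c$ gives $G_n\le C(V_n+D_n)+o(1)G_n$, which proves (a).

**Part (b).** We need two facts. First, $V_n\to0$ on $\Omega$, since Lemma 1(b) gives $\sum_sq_\infty(s)u^{ab}(s)=0$ for $a,b\in T$.

Second, the martingale $\langle v_n^{ab}\rangle$ has small increments. Expand $g_n^{ab}$ as in (11), so that $v_n^{ab}=\sum_s\alpha_s$. If action $c$ is taken, then (1) gives

$$v_{n+1}^{ab}=\frac1{\psi_n(c)}\int_{A_n^c}g_n^{ab}=\sum_{s\in K_0}\alpha_s\frac{q_{n+1}(s)}{q_n(s)} .$$

Therefore

$$|v_{n+1}^{ab}-v_n^{ab}|\le C\,G_n\,|q_{n+1}-q_n|\,\big/\min_{s\in K}q_n(s). \tag{13}$$

Let $\Omega_N$ be the part of $\Omega$ on which, for all $k\ge N$,

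$$G_k\le C_0(V_k+D_k)\qquad\text{and}\qquad\min_{s\in K}q_k(s)\ge1/N. \tag{14}$$

The events $\Omega_N$ cover almost all of $\Omega$. Fix $N$ and $\delta>0$. Condition on a history at a date $n\ge N$ with $V_n>\delta D_n$. Let $\tau$ be the first date $k\ge n$ at which one of the following happens:

- condition (14) fails;
- $D_k>4V_n/\delta$;
- $|v_k^{ab}-v_n^{ab}|>V_n/2$ for some $a,b\in T$.

On $\Omega_N$, the first never happens, and $V_k\to0$. So there $\tau$ is finite, and the stop is of the second or third kind.

As $\langle D_k\rangle$ is a nonnegative martingale, the second kind has conditional chance at most $\delta D_n/(4V_n)\le1/4$.

For $n\le k<\tau$, we have $G_k\le C_0(3/2+4/\delta)V_n$. By (13), the increments of $v^{ab}_{k\wedge\tau}$ are at most $C'V_n|q_{k+1}-q_k|$ in size, where $C'$ may depend on $N$ and $\delta$. By Doob's inequality for the squared martingale, summed over pairs $a,b$, the third kind has conditional chance at most $C''\rho_n$. Hence

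$$\Pr(\Omega_N\mid\mathcal F_n)\le\tfrac14+C''\rho_n\qquad\text{whenever }n\ge N\text{ and }V_n>\delta D_n .$$

By Lévy's zero-one law, the left side tends to one almost surely on $\Omega_N$, while $\rho_n\to0$. So $V_n>\delta D_n$ only finitely often on $\Omega_N$. Taking all $N$ and all rational $\delta$ proves (b). ◇

## B. ASSEMBLING THE SIGNALS: PROOF OF LEMMA 5

A disjoint union of blocks with total mass $(1,1,1,1)$ defines four mutually absolutely continuous distributions, and $\mu_M$ is the average of $\mu_L$ and $\mu_R$. To *spread* a vector $\Delta$ means to form the block with vectors $(\Delta_L,\Delta_R,(1+t)\Delta_+,\Delta_-)$, where $t$ is uniform on a small interval centered at zero. This block has mass $\Delta$, and its $\Lambda$ is bounded and atomless.

**Step 1: The main signals.** Take the six blocks that make $\Pi_1,\ldots,\Pi_6$ feasible, with a common small $\delta$. Let block $j$ have mass $Q_j$ and investing mass $B_j(w)$. Write $B_j^0=B_j(w_j)$, and set $Q_0=B_0^0=0$. For $j=1,\ldots,6$, add a spread of

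$$\Delta'_j=\Delta_j-B_j^0-(Q_{j-1}-B_{j-1}^0).$$

For small $\delta$, this vector is positive, and its spread lies in a compact subset of class $j$. By property 2 and Lemma 4(b), all signals of block $i$ decline at weights near $w_j$ if $j<i$, and invest if $j>i$. So near $w_j$, the investing mass is

$$\sum_{i\le j}\Delta_i'+\sum_{i<j}Q_i+B_j(w)=P_j-B_j^0+B_j(w)=\Pi_j(w).$$

Every signal added below is a multiple of a vector in a compact subset of class 7. It therefore declines near each $w_j$, and leaves this identity intact.

**Step 2: Balancing $L$ against $R$.** Since $x(w_j,0)>0$ and $r_j>l_j$, the vectors $(1,1,0,0)$ and $(1,2,0,0)$ have class 7. So does $(N+1,N,0,0)$ for a large $N$, chosen independently of $\delta$.

Let $\theta>0$ be small. Give each main signal with $d\equiv f_L-f_R\neq0$ a partner, under a copy of the same measure, with vector

$$|d|\Big(1,\ 2,\ \frac{\theta f_+}{f_++f_-},\ \frac{\theta f_-}{f_++f_-}\Big)\qquad\text{if }d>0 .$$

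If $d<0$, replace the entries $1,2$ by $N+1,N$. The partner has the same $\Lambda$ as the original, and the opposite value of $f_L-f_R$. So each set of values of $\Lambda$ now has equal mass in states $L$ and $R$.

As $\delta\to0$, the integral of the positive part of $d$ tends to $2p\eta$, and that of its negative part tends to zero. So the mass of the partners tends to $(2p\eta,4p\eta,0,0)$ as $\delta,\theta\to0$.

**Step 3: The tails.** Let $\nu>0$ be the least of the exponents $\beta$ in property 3. Add signals $t\in\mathbb R$, under Lebesgue measure, with

$$f_L=f_R=\theta(1+|t|)^{-3/2},\qquad f_\pm=\theta^2e^{-\nu|t|}\min(1,e^{\pm t}).$$

Here $\Lambda=t$. As $\theta\to0$, their mass vanishes, and $f/f_M\to(1,1,0,0)$ uniformly. These signals supply the lower bounds in (3).

**Step 4: The remainder.** Take $\delta$ small, and then $\theta$ small. The mass still needed to reach $(1,1,1,1)$ is then as close as we like to $\Delta_7$. By Lemma 4(a), it is positive and has class 7. Its $L$ and $R$ components are equal, by Steps 2 and 3. Add a spread of it.

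Now $\Lambda$ has the same atomless distribution in states $L$ and $R$. The upper bounds in (3) hold for the tails by inspection, and for the spreads and their partners because $\Lambda$ is bounded there. They hold for the six blocks and their partners by property 3, since those vectors are bounded.

Finally, the five distributions are distinct. The densities $f_L,f_M,f_R$ differ on the spread of $\Delta_1'$. On the tails they exceed $f_+$ and $f_-$, which differ from each other. ◇

## C. PERPETUAL SWITCHING: PROOF OF LEMMA 2

In a deadlock, the action depends only on $\Lambda$. It is therefore equally likely in states $L$, $M$ and $R$, and the deadlock persists.

Let $\lambda=\log(z/y)$. An investment reveals that $\Lambda>\lambda$, and moves the threshold to

$$\lambda'=\lambda+\log\frac{\mu_-(\Lambda>\lambda)}{\mu_+(\Lambda>\lambda)} .$$

Since $f_-<e^{-\lambda}f_+$ on this event, $\lambda'<0$. Put $C_1=2\log C$. If $\lambda\ge0$, then (3) gives $\lambda'\ge-C_1$. If $\lambda<0$, the fraction is at least $\mu_-(\Lambda\ge0)\ge1/C$. The case of declining is symmetric. Thus

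$$\begin{aligned}
\min(\lambda,0)-C_1\le\lambda'&<0&&\text{after investing},\\
0<\lambda'&\le\max(\lambda,0)+C_1&&\text{after declining}.
\end{aligned}$$

Divide the actions into maximal runs of like choices. In any run but the first, $|\lambda|\le kC_1$ after $k$ actions. In state $L$, $M$ or $R$, the next individual then ends the run with chance at least $C^{-1}(1+kC_1)^{-1/2}$, by (3). So given the past, the run lasts more than $k$ periods with chance at most

$$\exp\big(-kC^{-1}(1+kC_1)^{-1/2}\big).$$

The first run also ends almost surely, by the same bound with the initial $|\lambda|$ added to $kC_1$.

The later run lengths thus have conditional means below a constant $C_2$, and uniformly bounded conditional variances. By the strong law for martingale differences, the average length of the first $i$ runs has limit superior at most $C_2$. Any two consecutive runs contain both actions. So each action has lower limiting frequency at least $1/(2C_2)$. ◇

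## References

Arieli, I., and M. Mueller-Frank (2021): "A General Analysis of Sequential Social Learning," *Mathematics of Operations Research*, 46, 1235–1249.

Banerjee, A. V. (1992): "A Simple Model of Herd Behavior," *Quarterly Journal of Economics*, 107, 797–817.

Bikhchandani, S., D. Hirshleifer, and I. Welch (1992): "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, 100, 992–1026.

Chen, X. (2026): "Herding with Multiple States," arXiv:2611.13632.

Gale, D., and S. Kariv (2003): "Bayesian Learning in Social Networks," *Games and Economic Behavior*, 45, 329–346.

Huang, W. (2024): "Learning about Informativeness," arXiv:2406.05299, revised December 2026.

Kartik, N., S. Lee, T. Liu, and D. Rappoport (2024): "Beyond Unbounded Beliefs: How Preferences and Information Interplay in Social Learning," *Econometrica*, 92, 1033–1062.

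Mossel, E., M. Mueller-Frank, A. Sly, and O. Tamuz (2020): "Social Learning Equilibria," *Econometrica*, 88, 1235–1267.

Rosenberg, D., E. Solan, and N. Vieille (2009): "Informational Externalities and Emergence of Consensus," *Games and Economic Behavior*, 66, 979–994.

Smith, L., and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.

Smith, L., P. Sørensen, and J. Tian (2021): "Informational Herding, Optimal Experimentation, and Contrarianism," *Review of Economic Studies*, 88, 2527–2554.

Williams, D. (1991): *Probability with Martingales*. Cambridge University Press, Cambridge.
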